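# Clustering with Lower Bounds: When Customers Go to the Nearest Shop

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the LowerBoundedCenter (LBC) problem, one picks centers from a point set and assigns at least $\lambda$ points to each center, minimizing the largest distance from a point to its center. The $(4+\varepsilon)$-approximation of Ene, Har-Peled and Raichel has a property that the flow-based $2$-approximation lacks: every point goes to its *nearest* center. We show that in general metrics the best factor compatible with this property is exactly $3$.

The factor $3$ is achievable in every metric space. For a large absolute constant $\lambda$, it is NP-hard to approximate the best nearest-center clustering within any constant below $3$ in $\mathbb{R}^3$ under the $\ell_\infty$ norm, and within $2.2$ in the Euclidean plane. Unconditionally, the nearest-center rule can raise the optimal price by a factor arbitrarily close to $3$ in the $\ell_\infty$ plane, and to $1+\sqrt3$ in the Euclidean plane.

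## 1 Introduction

Many clustering tasks require every cluster to be large. A shop needs enough customers to survive, and an anonymized group needs enough members to hide each of them. Suppose the price of a clustering is the longest trip from a point to its center. How well it can be approximated depends on where centers may be placed and on who decides the assignment.

- **Centers at input points, free assignment.** This is LBC, also called $r$-gather. Aggarwal et al. [APF+10] gave a $2$-approximation using flows, and showed that it is optimal in general metrics. Ene, Har-Peled and Raichel [EHR13] gave a near-linear time $(4+\varepsilon)$-approximation in $\mathbb{R}^d$, and a hardness bound of $\sqrt{13}/2$ in the plane. Zeng et al. [ZTJ+17] gave stronger planar bounds for the enclosing-disk and diameter objectives.
- **Prescribed facilities.** If centers must come from a given set of facilities, the optimal factor is $3$ [Arm11]; see also [AS16].
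- **Restricted assignment.** Armon [Arm11] also required each customer to use a nearest open facility, and gave a $9$-approximation. Kumabe and Maehara [KM19] solved this version exactly on trees. Connectivity restrictions are studied in [DKP+26].

**Nearest-center clustering.** A planner can choose where to open shops, but can hardly tell a customer to walk past one in order to keep another in business. Let $P$ be a set of $n$ points in a metric space, let $2\le\lambda\le n$, and write $|xy|$ for the distance between $x$ and $y$.

A nonempty set $C\subseteq P$ is ***valid*** if every point of $P$ can be assigned to a nearest point of $C$ so that each center gets at least $\lambda$ points. Its ***price*** is $\max_{p\in P}\min_{c\in C}|pc|$. The problem NearestLBC asks for the minimum price $r_{nn}$ of a valid set. We write $r_{opt}$ for the optimal price under free assignment, so $r_{opt}\le r_{nn}$. None of our results depends on how ties are broken.

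The algorithm of [EHR13] computes a net and assigns each point to its nearest net point. It therefore also approximates NearestLBC, and its analysis gives $r_{nn}\le4r_{opt}$. That paper presents the step from $2$ to $4$ as the cost of speed. We ask how much of it is forced by the nearest-center assignment.

### 1.1 Our Results

A small change to the net algorithm lowers the factor to $3$, or to $3+\varepsilon$ in near-linear time in low-dimensional $\ell_2$ or $\ell_\infty$ (Theorem 2.2). Our main contributions are the following lower bounds.

1. For a large absolute constant $\lambda$, NearestLBC is NP-hard to approximate within any constant below $3$ in $(\mathbb{R}^3,\ell_\infty)$ (Theorem 3.1). Its approximation threshold is thus exactly $3$, both there and in general metrics.
2. For the same $\lambda$, it is NP-hard to approximate within $2.2$ in the Euclidean plane (Theorem 3.1). This exceeds the factor achievable for LBC in arbitrary metrics.
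3. The supremum of $r_{nn}/r_{opt}$ is exactly $3$ in the $\ell_\infty$ plane, and at least $1+\sqrt3\approx2.73$ in the Euclidean plane (Theorem 4.1). No LBC algorithm that outputs nearest-center assignments can beat these factors, whatever its running time.

We know of no earlier lower bound above $2$ when every input point may be a center. The factor-$3$ reductions of [Arm11, AS16] rely on forbidding centers at the customers. Our new tool is a *guard*, which uses the nearest-center rule itself to forbid a center at a chosen point. The use of planar wires and junctions follows [FG88, EHR13].

**Paper organization.** Section 2 gives the algorithm, Section 3 the hardness results, and Section 4 the unconditional bounds. Appendix A lists the distances needed to check the gadgets.

## 2 Approximation Algorithm for NearestLBC

An $r$-***net*** of a set $Q$ is a subset whose points are more than $r$ apart, such that every point of $Q$ is within distance $r$ of one of them. We take a net of only those points that have many points around them. Such filtering is routine in this area; compare [Arm11, AS16].

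**Lemma 2.1.** *Let $0<r\le r'$. Suppose $Q\subseteq P$ contains every $x\in P$ with $|P\cap \mathrm{ball}(x,r)|\ge\lambda$, and every $x\in Q$ has $|P\cap\mathrm{ball}(x,r')|\ge\lambda$. If $Q\ne\emptyset$, then any $2r'$-net $C$ of $Q$ is valid. If $r\ge r_{opt}$, then $Q\neq\emptyset$ and $C$ has price at most $r+2r'$.*

*Proof.* The centers are more than $2r'$ apart, so $c\in C$ is the unique nearest center of every point in $\mathrm{ball}(c,r')$. Hence $C$ is valid. If $r\ge r_{opt}$, then $Q$ contains the centers of an optimal LBC solution. Every point of $P$ is then within $r$ of $Q$, and so within $r+2r'$ of $C$. ∎

**Theorem 2.2.** *In any metric space, a valid set of price at most $3r_{opt}$ can be computed in polynomial time. In $\mathbb{R}^d$ under $\ell_2$ or $\ell_\infty$, for constant $d$ and $0<\varepsilon\le 1$, a valid set of price at most $(3+\varepsilon)r_{opt}$ can be computed in $O(n\log n+n/\varepsilon^{d+1})$ time, assuming constant-time hashing and floor operations.*

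*Proof.* For the first claim, apply Lemma 2.1 with $r=r'$ equal to each pairwise distance, and keep the best result.

For the second, the algorithm of [EHR13] gives a constant-factor estimate of $r_{opt}$ in $O(n\log n)$ time. This holds for both norms, as they differ by a factor of at most $\sqrt d$. We obtain $O(1/\varepsilon)$ candidates $r$, one of which lies in $[r_{opt},(1+\varepsilon)r_{opt}]$.

For each candidate, hash $P$ into a grid with cells of diameter $\varepsilon r$. Put $x$ in $Q$ if the cells meeting $\mathrm{ball}(x,r)$ hold at least $\lambda$ points. This takes $O(n/\varepsilon^d)$ time, and $Q$ satisfies Lemma 2.1 with $r'=(1+\varepsilon)r$.

Compute the net in linear time by the grid method of [EHR13, Section 2], which works for both norms. A cell of side $r$ holds $O(1)$ net points, so we can test in linear time whether the price is at most $r+2r'$. The smallest successful candidate gives price at most $(3+2\varepsilon)(1+\varepsilon)r_{opt}$. Rescaling $\varepsilon$ completes the proof. ∎

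## 3 Hardness of Approximation of NearestLBC

**Theorem 3.1.** *There is an absolute constant $\lambda$ for which it is NP-hard to approximate NearestLBC*

1. *within $3-\varepsilon$ in $(\mathbb{R}^3,\ell_\infty)$, for every fixed $\varepsilon>0$;*
2. *within $2.2$ in the Euclidean plane.*

### 3.1 The Setting

Planar 3SAT remains NP-hard when every clause has two or three literals, and every variable has one literal that occurs twice and one that occurs once [DJP+94]. Let $\phi$ be such a formula. We restate it as an orientation problem, in the style of constraint logic [HD05].

Consider a graph with edge weights $w(e)\in\{1,2\}$ and vertex demands $d(v)\in\{1,2\}$. An orientation is ***feasible*** if every vertex $v$ receives edges of total weight at least $d(v)$.

Let $H_\phi$ be the planar variable–clause graph of $\phi$. Variables have demand $2$ and clauses have demand $1$. The edge of a literal that occurs once has weight $2$, and all other edges have weight $1$. A *subdivision* of $H_\phi$ replaces each edge by a path with at least one inner vertex. The edges of the path inherit the weight, its inner vertices have demand $1$, and one inner vertex is *marked*.

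**Lemma 3.2.** *If a subdivision of $H_\phi$ has a feasible orientation, then $\phi$ is satisfiable. If $\phi$ is satisfiable, then every subdivision has a feasible orientation in which each variable receives exactly the edges of one literal, and each clause and unmarked inner vertex receives exactly one edge.*

*Proof.* Take a feasible orientation. A path with $k$ inner vertices has $k+1$ edges, so at most one of its ends receives an edge from it. Each variable receives all the edges of at least one of its literals. Set one such literal to false. Each clause receives an edge from some path, and the literal of that path must be true.

Conversely, take a satisfying assignment. Let each variable claim the paths of its false literal, and let each clause claim the path of one true literal. No path is claimed twice. Direct each claimed path toward the claiming end, and direct both halves of each unclaimed path toward its marked vertex. ∎

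We represent a graph by distinct weighted ***locations***:

- A vertex $v$ has a ***shop*** $S_v$, consisting of an ***anchor*** $p_v$ and one or two ***sites***.
- An edge $e$ has a ***hub*** $h_e$ and a ***guard*** $G_e=\{b_e,s_e,g_e,a_e\}$. We call $b_e$ the *big point* and $s_e$ the *small point*.

In all our constructions, a ball of radius $3$ contains at most $K$ locations, where $K\ge 2$ is an absolute constant. Set
$$B=K+1,\qquad M=KB+1,\qquad \lambda=2KM+1,$$
and assign the following weights.

| location | sites, $g_e$, $a_e$ | $s_e$ | $h_e$ | $b_e$ | $p_v$ |
|---|---|---|---|---|---|
| weight | $1$ | $B$ | $w(e)M$ | $\lambda-B$ | $\lambda-d(v)M$ |

For now, validity refers to these weights. Lemma 3.7 removes them.

**Definition 3.3.** Let $\rho\le3$, and call two locations ***near*** if their distance is less than $\rho$. The locations form a $\rho$-***layout*** if, for some $\sigma>0$, the following hold for all edges $e$ and vertices $v$.

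- **(A)** Every location near $a_e$ belongs to $G_e$.
- **(B)** Let $x$ be near $p_v$ and not a hub. Then either $x\in S_v$, or $x\in\{b_f,s_f\}$ for an edge $f$ at $v$ with $w(f)\ge d(v)$ and $|h_fp_v|<|xp_v|$. In both cases, $x$ is near no other anchor, and near no hub of an edge not incident to $v$.
- **(C)** The only hub near $b_e$ is $h_e$.
- **(D)** The three distances among $b_e,s_e,g_e$ are less than $\sigma$, and
$$|h_eb_e|<|h_es_e|<\min(|b_es_e|,\,|b_eg_e|,\,|b_ea_e|).$$
- **(E)** Every location other than $h_e,b_e,s_e$ is farther than $\sigma$ from $h_e$. Every location outside $G_e\cup\{h_e\}$ is farther than $\sigma$ from $b_e$ and from $s_e$, except that two small points may be close to each other.

Choose a site $c_v$ in each shop, and let $C$ consist of these sites and all the points $g_e$. This choice ***realizes*** an orientation with radius $R$ if every location is within $R$ of $C$, and for each edge $e$ with head $v$, the unique nearest center of $h_e$ is $c_v$.

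### 3.2 The Gadgets

**Idea.** An anchor is slightly too light to support a center, so neighboring shops compete for the hub between them. Under free assignment, one could open a center at the hub and serve both anchors. The guard prevents this.

```
              a
              |
              g
             / \
            s---b
             \ /
     site --- h --- site
```

Some point of the guard must be opened to cover $a$, and that center needs both $b$ and $s$. An open hub takes at least one of them away, whichever point of the guard was opened.

Throughout, $\delta>0$ is a small constant and $\sigma=1-3\delta/4$. The *ideal* positions are those for $\delta=0$.

Each vertex will be either a *wire vertex* or a *junction*, and no two junctions are adjacent. A wire vertex has one site next to each of its two hubs. A junction has sites $c,c'$, and wires leave it along *arms* 1, 2 and possibly 3. The site $c$ is next to the first hubs of arms 1 and 2, and $c'$ is next to the first hub of arm 3. Variables, clauses and marked vertices are junctions. At a variable, the edge of weight $2$ uses arm 3.

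#### 3.2.1 Three Dimensions

We use the norm $\max(|x|+|y|,|z|)$, which is isometric to $\ell_\infty$ through the map $(x,y,z)\mapsto(x+y,x-y,z)$. Anchors have height $-2$, sites have height $-1$, and hubs have height $0$. We specify only their horizontal positions, whose distances are measured in $\ell_1$.

**Guard.** For a hub at horizontal position $h$ and a horizontal unit vector $u$, put
$$b=(h+(1-3\delta)u,\ 1-3\delta),\qquad s=(h-2\delta u,\ 1-2\delta),$$
$$g=(h+(1-3\delta)u,\ 2-4\delta),\qquad a=(h+u,\ 3).$$
The distances among $b,s,g$ all equal $1-\delta$. The hub is at distance $1-3\delta$ from $b$ and $1-2\delta$ from $s$. Thus (D) holds.

**Wire.** A wire heading east has hubs at $(3i,0)$. The shop between two consecutive hubs has sites $(3i+1,0)$ and $(3i+2,0)$, and anchor $(3i+\frac32,\pm\frac12)$, with either sign.

The vector $u$ is prescribed at the two ends of a wire. It has the form $(\frac12,\pm\frac12)$ at the first hub and $(-\frac12,\pm\frac12)$ at the last. At all intermediate hubs we use the negative of the last vector.

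**Junction.** The anchor is $(0,-1)$, and the sites are $c=(0,0)$ and $c'=(\frac12,-\frac12)$. We lower $c$ to height $-1-\delta$. The arms are as follows.

| arm | first hub | heading | $u$ at the first hub |
|---|---|---|---|
| 1 | $(-1,0)$ | west | $(-\frac12,-\frac12)$ |
| 2 | $(0,1)$ | north | $(\frac12,\frac12)$ |
| 3 | $(\frac32,-\frac12)$ | east | $(\frac12,-\frac12)$ |

Without arm 3, a junction serves as a right-angle bend.

**Assembling the gadgets.** Since $H_\phi$ is planar with maximum degree three, it can be drawn in polynomial time along the lines of a polynomial-size grid [Val81]. Refine the grid and reroute locally, so that every edge has a bend, and the edges leave each vertex in the directions of their arms. Any cyclic order of the edges can be accommodated, as arms 1 and 2 have the same role.

Scale the drawing by a large constant $L=L(\delta)$. Place a rotated or reflected junction at every vertex and bend, and mark one bend on each edge.

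Consecutive junctions now face each other along a segment of length at least $L$, up to an offset of $O(1)$. Join their first hubs by equally spaced hubs, so that each step is within $\delta$ of the ideal step of length $3$. Each hub carries its guard and its adjacent wire sites rigidly, and each wire anchor moves with the preceding hub.

#### 3.2.2 The Euclidean Plane

**Guard.** Put the hub at the origin. The ideal positions of $b$ and $s$ are $(\pm\frac12,\frac{\sqrt3}2)$, in either order, and $g=(0,\sqrt3)$. Unless stated otherwise, $a=(0,2.5)$.

Let $b_0$ be the ideal position of $b$, and apply the map $x\mapsto(1-\delta)x-\delta^2b_0$ to $b,s,g$. Their mutual distances become $1-\delta$, while
$$|hb|=1-\delta-\delta^2,\qquad |hs|^2=(1-\delta)^2-(1-\delta)\delta^2+\delta^4 .$$
Thus (D) holds. Moreover, $b$ and $s$ are at distance at least $\sqrt{1-\delta+\delta^2}-\delta^2>\sigma$ from $(\pm1,0)$. A *block* consists of the hub, its guard, and sites at $(\pm1,0)$.

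**Wire.** A straight wire consists of translated blocks with hubs at $(3i,0)$. The sites $(3i+1,0)$ and $(3i+2,0)$ form a shop with anchor $(3i+1.5,-0.3)$.

**Twist.** This gadget moves the guards to the other side of a wire. Take the part of the straight wire up to and including the block at the origin, together with its image under the half-turn about $(1.4,-0.3)$. The sites $(1,0)$ and $(1.8,-0.6)$ form a shop with anchor $(1.4,-0.3)$. This shop is a wire vertex.

**Junction.** The anchor is $p=(0,-1.32)$, and the sites are $c=(0,-0.6-\delta)$ and $c'=(0,-1.6)$. Each arm is a straight wire whose first block lacks its inner site.

- Arm 1 starts at the hub $(0.8,0)$ and heads east, with its guards above it. In its first guard, $s$ is the left point, and $a$ is moved to $(1.4,2.5)$.
- Arm 2 is the mirror image of arm 1 in the $y$-axis.
- Arm 3 starts at the hub $(0,-2.6)$ and heads in direction $(-\frac12,-\frac{\sqrt3}2)$. Its guards point in direction $(\frac{\sqrt3}2,-\frac12)$. In its first guard, the ideal position of $s$ is $(1,-2.6)$.

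**Assembling the gadgets.** Start again from a grid drawing, and put a marked junction without arm 3 on a straight piece of each edge. Using finitely many fixed patterns, round the corners and reroute the edges around each vertex so that they leave along its arms.

Scale by a large constant, keeping the junctions at their original size. The connecting curves now have curvature at most $\delta$, and they are far apart except where they leave a common junction. If the two ends of a curve prescribe opposite sides for the guards, insert a twist on a long straight piece. Its sideways offset can be absorbed within the curvature bound.

Place rigid blocks tangent to the curves, with spacing within $\delta$ of $3$. Place each wire anchor relative to the preceding block.

### 3.3 Analysis

**Lemma 3.4.** *For small $\delta$, each construction is a $\rho$-layout of a subdivision of $H_\phi$, with $\rho=3-O(\delta)$ in three dimensions and $\rho=2.203$ in the plane. If $\phi$ is satisfiable, then some feasible orientation is realized with radius $1+O(\delta)$.*

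*Proof.* Within any ball of radius $10$, the construction is $O(\delta)$-close to a piece of an ideal wire, twist or junction. This gives the absolute constant $K$. Appendix A verifies (A)–(C) for the ideal gadgets, with $\rho=3$ and $\rho=2.2035$ respectively. It also verifies (E) with constant slack, except for the distances between a hub or its guard and the sites next to that hub. Those distances exceed $\sigma$ by construction, and (D) was checked above.

Now take the orientation of Lemma 3.2. At a wire vertex, choose the site next to the hub it receives. At a junction, choose $c'$ if it receives the edge of arm 3, in which case it receives no other edge. Otherwise choose $c$.

Every shop is within $1+O(\delta)$ of its chosen site, every guard is within $1+O(\delta)$ of its point $g$, and every hub is within $1+O(\delta)$ of the site chosen by its head.

A hub has a second center within distance $1.5$ only if its tail is a junction that chose $c$. Its head is then a wire vertex, whose chosen site is at distance exactly $1$, while $c$ is strictly farther. ∎

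**Lemma 3.5.** *In a $\rho$-layout, a set $C$ that realizes a feasible orientation with radius $R<\rho$ is valid.*

*Proof.* By (D) and (E), the unique nearest center of $b_e$ and $s_e$ is $g_e$, which thus gets weight at least $\lambda$. By (B), the only center near $p_v$ is $c_v$. So $c_v$ gets $p_v$, along with hubs of total weight at least $d(v)M$. ∎

A layout is *generic* if no location is equidistant from two others.

**Lemma 3.6.** *If a generic $\rho$-layout has a valid set $C$ of price less than $\rho$, then its graph has a feasible orientation.*

*Proof.* Say that a location is *owned* by its nearest center, which is unique and near it. A center owns at most $K$ locations. Call the anchors and big points *heavy*. All other locations have weight at most $2M$, and $2KM<\lambda$, so every center owns a heavy location.

*Step 1: The owner of $b_e$ lies in $G_e\cup\{h_e\}$. The owner of $s_e$ lies in this set or is a small point.*

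By (A), $G_e$ contains a center. If $a_e\in C$, then $a_e$ owns only locations of $G_e$, and it needs both $b_e$ and $s_e$ to reach weight $\lambda$. Otherwise one of $b_e,s_e,g_e$ is a center. By (D), both $b_e$ and $s_e$ are then within $\sigma$ of their owners, and (E) gives the claim.

*Step 2: No hub is a center.*

Suppose $h_e\in C$, and let $z\in C\cap G_e$. By (B), any anchor near $z$ is closer to $h_e$ than to $z$, so $z$ owns no anchor. By Step 1, it owns no big point of another guard. Its only heavy location is therefore $b_e$. By (D), $h_e$ is closer to $b_e$ than $s_e,g_e,a_e$ are, so $z=b_e$.

By (D) again, $z$ does not own $s_e$. By Step 1, it owns no other small point. By (C), it owns no hub, since $h_e$ owns itself. Its total weight is thus at most $\lambda-B+K<\lambda$, a contradiction.

*Step 3: The owner $y_v$ of $p_v$ owns the hubs of edges at $v$ whose weights $w(e)$ sum to at least $d(v)$.*

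By Step 2, condition (B) applies to $y_v$. So $y_v$ owns no other anchor, and every hub it owns belongs to an edge at $v$.

Suppose first that $y_v$ owns no big point. Besides $p_v$, it needs weight $d(v)M$, and locations other than hubs supply at most $KB<M$ of this. Hub weights are multiples of $M$, so its hubs weigh at least $d(v)M$.

Suppose instead that $y_v$ owns some $b_e$. Then $y_v\in G_e$ by Steps 1 and 2. By (B), the edge $e$ is incident to $v$, we have $w(e)\ge d(v)$, and $y_v\in\{b_e,s_e\}$. If $y_v=s_e$, then $b_e\notin C$, because $s_e$ owns $b_e$. By (D) and (E), the two locations closest to $h_e$, apart from itself, are $b_e$ and then $s_e$. Since $h_e\notin C$, in both cases $y_v$ owns $h_e$. This proves Step 3.

The centers $y_v$ are distinct, as each owns only one anchor. Direct $e$ toward $v$ whenever $y_v$ owns $h_e$, and direct the remaining edges arbitrarily. By Step 3, this orientation is feasible. ∎

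**Lemma 3.7.** *Fix $\delta$ and $\eta>0$. Each of our $\rho$-layouts can be converted in polynomial time into an unweighted set of distinct rational points, with the following properties. If the graph has no feasible orientation, then $r_{nn}\ge\rho-\eta$. If a feasible orientation is realized with radius $R<\rho-2\eta$, then $r_{nn}\le R+\eta$.*

*Proof.* The strict inequalities of Definition 3.3, and those of the realization, hold with margins that depend only on $\delta$. Hence there is a constant $\eta'\ll\eta$ such that moving each location by at most $\eta'$ preserves the realization and gives a $(\rho-2\eta')$-layout.

Choose the new locations one at a time from a fine rational grid, so that the layout becomes generic. In the $\ell_\infty$ case, also keep the values of each coordinate distinct. Each choice must avoid polynomially many lines, circles or planes, so a grid of polynomial size suffices.

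Next, replace each location of weight $m$ by a cloud of $m$ distinct points. Make the cloud radius much smaller than $\eta$, and than every gap between two distances measured from a common location.

Given a set of centers, let $C$ be the set of locations whose clouds contain one. The nearest centers of a point in the cloud of $x$ lie in the cloud of the location of $C$ nearest to $x$. A valid set of points therefore gives a valid set of locations. Conversely, a valid set of locations gives a valid set of points, by taking one point from each chosen cloud. The prices differ by at most twice the cloud radius. Now apply Lemmas 3.5 and 3.6. ∎

*Proof of Theorem 3.1.* Combine Lemmas 3.2, 3.4 and 3.7, with $\eta=\delta$. If $\phi$ is satisfiable, then $r_{nn}\le1+O(\delta)$. Otherwise, $r_{nn}\ge3-O(\delta)$ in three dimensions, and $r_{nn}\ge2.203-\delta$ in the plane. A small enough $\delta$ gives both claims, and $\lambda$ does not depend on $\delta$. ∎

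## 4 The Price of Going to the Nearest Shop

A single guard already separates the two optima.

**Theorem 4.1.** *For every $\varepsilon>0$, there is an instance in the $\ell_\infty$ plane with $r_{nn}\ge(3-\varepsilon)r_{opt}$, and an instance in the Euclidean plane with $r_{nn}\ge(1+\sqrt3-\varepsilon)r_{opt}$.*

*Proof.* Take one edge of weight $2$ joining two vertices of demand $1$. It has no feasible orientation. We lay it out with the hub at the origin and one site per shop.

In the $\ell_\infty$ plane, use the guard of Section 3.2.1 in the vertical plane $y=0$, with $u=(1,0)$. Its ideal positions are $s=(0,1)$, $b=(1,1)$, $g=(1,2)$ and $a=(1,3)$. Put the sites at $(\pm1,-1)$ and the anchors at $(\pm2,-2)$. In ideal position, each anchor is at distance at least $3$ from the guard and from the other shop. Also, $a$ is at distance at least $3$ from everything outside the guard. This gives a $(3-O(\delta))$-layout.

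In the Euclidean plane, use one block of Section 3.2.2, with $a=(0,1+\sqrt3)$. Put the anchors at $(\pm(1+\cos\theta),-\sin\theta)$, where $\theta=\pi/6+\gamma$ and $\delta\ll\gamma\ll1$. For $\gamma=\delta=0$, the distances are as follows:

- The point $a$ is at distance at least $1+\sqrt3$ from everything outside the guard.
- The right anchor is at distance $1+\sqrt3$ from $(-\frac12,\frac{\sqrt3}2)$.
- The right anchor is at distance $\sqrt{5+2\sqrt3}>2.9$ from $g$ and from the left site, and is farther still from the left anchor.

The hub, the right anchor and $(\frac12,\frac{\sqrt3}2)$ lie on the unit circle around the right site. Seen from this site, the anchor makes angle $\pi-\theta$ with the hub, and the larger angle $2\pi/3+\theta<\pi$ with $(\frac12,\frac{\sqrt3}2)$. This gives the strict inequality in (B). The left side is symmetric, so we have a $(1+\sqrt3-O(\gamma))$-layout.

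In both cases, Lemma 3.7 with $\eta=\delta$ gives a point set with $r_{nn}\ge\rho-\delta$. Under free assignment, $g$ can serve the guard, while each site serves its shop and half of the $2M$ points of the hub. Hence $r_{opt}\le1+O(\delta)$. ∎

## 5 Conclusions

Sending every customer to the nearest shop moves the approximation threshold of lower-bounded clustering from $2$ to exactly $3$ in general metrics, and the hardness already holds in $(\mathbb{R}^3,\ell_\infty)$.

Our Euclidean bounds are not known to be tight. In the plane, the approximation threshold lies in $[2.2,3]$, and the worst-case ratio $r_{nn}/r_{opt}$ lies in $[1+\sqrt3,3]$. We also leave open the approximation threshold in the $\ell_\infty$ plane, and the case of small $\lambda$.

## References

- [APF+10] G. Aggarwal, R. Panigrahy, T. Feder, D. Thomas, K. Kenthapadi, S. Khuller, and A. Zhu. Achieving anonymity via clustering. *ACM Trans. Algorithms*, 6(3), 2010.
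- [Arm11] A. Armon. On min-max $r$-gatherings. *Theoret. Comput. Sci.*, 412(7):573–582, 2011.
- [AS16] S. Ahmadian and C. Swamy. Approximation algorithms for clustering problems with lower bounds and outliers. *ICALP*, 2016.
- [DJP+94] E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour, and M. Yannakakis. The complexity of multiterminal cuts. *SIAM J. Comput.*, 23(4):864–894, 1994.
- [DKP+26] T. C. van Dijk, W. Kißler, L. Plätz, M. Richter, and J. Rollin. Optimizing diameter of $r$-gather under connectivity constraints from convex to connected. arXiv:2611.30875, 2026.
- [EHR13] A. Ene, S. Har-Peled, and B. Raichel. Fast clustering with lower bounds: No customer too far, no shop too small. arXiv:1304.7318, 2013.
- [FG88] T. Feder and D. H. Greene. Optimal algorithms for approximate clustering. *STOC*, 1988.
- [HD05] R. A. Hearn and E. D. Demaine. PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation. *Theoret. Comput. Sci.*, 343:72–96, 2005.
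- [KM19] S. Kumabe and T. Maehara. PTAS and exact algorithms for $r$-gathering problems on tree. arXiv:1907.04087, 2019.
- [Val81] L. G. Valiant. Universality considerations in VLSI circuits. *IEEE Trans. Comput.*, 30(2):135–140, 1981.
- [ZTJ+17] J. Zeng, G. Telang, M. P. Johnson, R. Sarkar, J. Gao, E. M. Arkin, and J. S. B. Mitchell. Mobile $r$-gather: Distributed and geographic clustering for location anonymity. *MobiHoc*, 2017.

## A Distances in the Gadgets

All positions below are ideal. We list the closest pairs relevant to each condition.

### A.1 Three Dimensions

The heights put every guard at distance at least $3$ from all anchors, and at least $2$ from all sites. They also put $a_e$ at distance at least $3$ from all hubs and shops. Horizontally, $G_e$ occupies only the positions $h_e$ and $t_e=h_e+u_e$. Conditions (A)–(C) and (E) therefore follow from two statements about horizontal $\ell_1$ distances:

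- **(a)** Each point of $S_v$ is at distance at least $3$ from all other anchors, and from the hubs of edges not incident to $v$.
- **(b)** For $f\ne e$, the point $t_e$ is at distance at least $3$ from $h_f$ and $t_f$. In particular, hubs are at least $2$ apart.

**Wire.** For (a), the site $(1,0)$ is at distance $3$ from the previous anchor $(-\frac32,\pm\frac12)$. Anchors are at least $3$ apart, and a shop is at distance at least $4$ from non-incident hubs.

For (b), the point $t=(\frac12,\pm\frac12)$ is at distance $3$ from the next hub $(3,0)$. The next point $t'$ is either $(\frac72,\pm\frac12)$ with any sign, or $(\frac52,\mp\frac12)$ with the sign opposite to that of $t$. In both cases it is at distance at least $3$ from $t$ and from $(0,0)$.

**Junction.** The arms begin as follows.

| arm | hub | $t$ | first wire site | first wire anchor |
|---|---|---|---|---|
| 1 | $(-1,0)$ | $(-\frac32,-\frac12)$ | $(-2,0)$ | $(-\frac52,\pm\frac12)$ |
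| 2 | $(0,1)$ | $(\frac12,\frac32)$ | $(0,2)$ | $(\pm\frac12,\frac52)$ |
| 3 | $(\frac32,-\frac12)$ | $(2,-1)$ | $(\frac52,-\frac12)$ | $(3,0)$ or $(3,-1)$ |

The listed sites are at distance $3$ from the junction anchor $(0,-1)$. The listed anchors are at distance at least $3$ from $(0,-1)$, $c$ and $c'$. Each listed site or anchor is at distance at least $3$ from the hubs and anchors of the other arms. Each listed $t$ is at distance at least $3$ from the hubs of the other arms, and at distance $4$ from their listed points $t$.

### A.2 The Euclidean Plane

Here $\rho=2.2035$. Decimal distances are rounded down.

**Wire.** Write $q^\pm=(\pm\frac12,\frac{\sqrt3}2)$. The point $a=(0,2.5)$ is at distance at least $2.5$ from everything outside its guard, which gives (A).

The anchor $(1.5,-0.3)$ is at distance $2.31$ from $q^-$, $2.51$ from $(-1,0)$, and $2.52$ from $g$. It is near $q^+$, but its squared distance to $q^+$ exceeds $2.35$, while its squared distance to the hub is $2.34$. The point $q^+$ is at distance $\sqrt7$ from the next hub, and a shop is at distance at least $4$ from non-incident hubs. By symmetry, (B) and (C) follow.

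**Twist.** Condition (A) holds as before. The anchor $(1.4,-0.3)$ is at distance $2.22$ from $q^-$, $2.41$ from $(-1,0)$, and $2.46$ from $g$. Its squared distance to $q^+$ exceeds $2.16$, while its squared distance to the hub is $2.05$. The point $q^+$ is at distance $2.72$ from the hub $(2.8,-0.6)$. The half-turn symmetry gives the remaining cases.

**Junction.** Recall that $p=(0,-1.32)$, $c=(0,-0.6)$ and $c'=(0,-1.6)$. A subscript $i$ denotes the first location of its kind on arm $i$. Arm 2 mirrors arm 1, and coordinates are shown to three decimals.

| | arm 1 | arm 3 |
|---|---|---|
| $h_i$ | $(0.8,\ 0)$ | $(0,\ -2.6)$ |
| $b_i$ | $(1.3,\ 0.866)$ | $(0.5,\ -3.466)$ |
| $s_i$ | $(0.3,\ 0.866)$ | $(1,\ -2.6)$ |
| $g_i$ | $(0.8,\ 1.732)$ | $(1.5,\ -3.466)$ |
| $a_i$ | $(1.4,\ 2.5)$ | $(2.165,\ -3.85)$ |
| site $c_i$ | $(1.8,\ 0)$ | $(-0.5,\ -3.466)$ |
| anchor $p_i$ | $(2.3,\ -0.3)$ | $(-1.010,\ -3.749)$ |

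- *Condition (A).* The closest location to $a_1$ outside its guard is $g_2$, at distance $2.33$. The next guard on arm 1 is at distance $2.4$ from $a_1$. The closest location to $a_3$ outside its guard is $h_3$, at distance $2.5$.
- *Condition (B) at $p$.* We have
$$|pb_3|^2=|pc_3|^2=\tfrac14+\left(1.28+\tfrac{\sqrt3}2\right)^2>2.2035^2,$$
together with $|ps_1|>2.206$ and $|pc_1|>2.23$. Apart from hubs and the junction's own shop, only $s_3$ is near $p$. Here $|ps_3|>1.62>1.28=|ph_3|$, and the weight of arm 3 is at least the demand of the junction. The other anchors closest to $s_3$ are $p_3$ and $p_1$, at distances $2.31$ and $2.64$. Non-incident hubs are farther than $3$ from $p,c,c'$ and $s_3$.
- *Condition (B) at $p_i$, and condition (C).* The pairs not already checked for the wire are $|p_1c|>2.31$, $|p_3c'|>2.37$, $|b_1h_2|>2.27$ and $|c_1h_2|=2.6$, or are farther apart than these.

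**Condition (E).** The pair $s_1,s_2$ is the permitted exception. The distances between a hub or its guard and the sites next to that hub were arranged in Section 3.2.2. In all three gadgets, every other distance constrained by (E) is at least $|ph_3|=1.28$.
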